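\documentclass[aps,prl,twocolumn,amssymb,amsmath]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Pb}{\mathcal{P}_{\beta}}
\newcommand{\kk}{\kappa}

\begin{document}

\title{An elementary proof of the Gaussian law for the moments of the
Wigner-Smith time-delay matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the random matrix model of an ideally coupled chaotic cavity, the traces
$\Tr Q^{\kk}$ of the Wigner-Smith matrix become jointly Gaussian as the number
$n$ of channels grows, with averages and covariances found by Cunden. We give a
short, self-contained proof of this theorem for every fixed Dyson index
$\beta>0$ and every fixed finite set of powers. One integration by parts shows
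that the rescaled cumulants of a given total degree solve a finite linear
system, whose matrix tends to a triangular one with unit diagonal. The Gaussian
law, the order of all higher cumulants and both generating functions are read
off from this system.
\end{abstract}

\maketitle

\textit{Introduction - }
The time that a wave spends in a cavity with $n$ open channels is described by
the Wigner-Smith matrix $Q=-\mathrm{i}\,\mathcal{S}^{\dagger}\partial_E\mathcal{S}$,
where $\mathcal{S}(E)$ is the scattering matrix~\cite{WignerSmith}. Its moments
$\Tr Q^{\kk}$ govern the density of states and the low-frequency response of the
cavity; see the reviews~\cite{Reviews}. Suppose that the classical dynamics is
chaotic and the contacts are ideal, and let $\tau_1,\dots,\tau_n$ be the
eigenvalues of $Q$ in units of the Heisenberg time. Random matrix theory then
assigns to the rates $\lambda_i=1/(n\tau_i)>0$ the Laguerre density~\cite{BFB}
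\begin{equation}
\label{eq:P}
\Pb(\lambda)\propto\prod_{i<j}|\lambda_i-\lambda_j|^{\beta}
\prod_{i}\lambda_i^{\beta n/2}e^{-\beta n\lambda_i/2}.
\end{equation}
The physical symmetry classes have $\beta=1,2,4$. We take \eqref{eq:P} as the
definition of the model for every $\beta>0$.

For large $n$ the average moments are given by the large Schr\"oder
numbers~\cite{BK}. The fluctuations of $\Tr Q$ and $\Tr Q^2$ were studied
in~\cite{MS,GT}. Cunden~\cite{Cunden} found that the whole family is
asymptotically Gaussian and determined its covariances. His derivation uses the
large deviation principle for the Coulomb gas, the Mar\v{c}enko-Pastur law and
the universal two-point kernel, followed by a double contour integration.

Two other routes have been developed since. The leading order of all cumulants
was computed by loop calculus in~\cite{CMSV}, with the existence of the
large-$n$ expansion supplied by the general theory of one-cut
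ensembles~\cite{BG}. The second route is combinatorial. For $\beta=2$, the
Weingarten function and the Jucys-Murphy elements express the cumulants through
monotone Hurwitz numbers~\cite{CDO}. For general $\beta$, Selberg-type integrals
of Jack polynomials give exact formulae for the mixed moments~\cite{Novaes},
whose expansions count maps on possibly non-orientable surfaces~\cite{Ruzza}.

The purpose of this note is to prove Cunden's theorem with none of this
machinery. We use one integration by parts, Cramer's rule and the method of
moments. We never need the limiting spectral density, a concentration
inequality, or a bound on the smallest $\lambda_i$, even though the observables
are singular at the origin.

The ingredients have a history. The identity we start from is a loop equation,
or Virasoro constraint. Such identities underlie Johansson's central limit
theorem~\cite{Johansson}, and were applied to the Laguerre ensemble
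in~\cite{FRW,CPZ} and to the Wigner time delay in~\cite{MS}. Closely related
recursions are known for inverse Wishart moments~\cite{Wishart} and for deformed
monotone Hurwitz numbers~\cite{BCD}. The idea of solving a finite system that
becomes triangular in large dimension is due to Weingarten, who used it for
integrals over compact groups~\cite{Weingarten}. Our point is that this idea
applies directly to the cumulants of $\Tr Q^{\kk}$, where it replaces the
\emph{a priori} estimates that loop equations usually require.

\textit{Results - }
For integers $\kk\geq0$ let
\[
\T_{\kk}=n^{\kk}\,\Tr Q^{\kk}=\sum_{i}\lambda_i^{-\kk},
\]
so that $\T_0=n$. Angle brackets denote averages with respect to \eqref{eq:P}.
The joint cumulant $C(X_1,\dots,X_v)$ is the coefficient of $t_1\cdots t_v$ in
the formal expansion of $\log\avg{\exp\sum_i t_iX_i}$. It involves only averages
of subproducts of $X_1\cdots X_v$. As in~\cite{Cunden}, we put
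\begin{equation}
\label{eq:Psi}
\Psi(z)=\frac{\sqrt{1-6z+z^2}}{2z},
\end{equation}
where the square root equals $1$ at $z=0$. Its branch points are
$3\pm2\sqrt2$.

\smallskip
\noindent\textbf{Theorem.} \emph{Fix $\beta>0$ and let $n\to\infty$, all indices
being fixed. Each average below is finite once $n$ is large enough.}

\emph{(i) For every $v\geq1$,}
\begin{equation}
\label{eq:order}
C(\T_{\kk_1},\dots,\T_{\kk_v})=\Ord(n^{2-v}).
\end{equation}

\emph{(ii) The averages and covariances satisfy}
\begin{equation}
\label{eq:avgcov}
\begin{split}
\avg{\T_{\kk}}&=n\,r_{\kk}+\Ord(1),\\
\Cov(\T_{\kk},\T_{\ell})&=\beta^{-1}\Cc_{\kk,\ell}+\Ord(1/n),
\end{split}
\end{equation}
\emph{where $r_{\kk}$ and $\Cc_{\kk,\ell}$ are positive for $\kk,\ell\geq1$ and
have the generating functions}
\begin{align}
\label{eq:R}
R(z)&=\sum_{\kk\geq0}r_{\kk}z^{\kk}=\frac{3-z}{2}-z\Psi(z),\\
G(z,\zeta)&=\sum_{\kk,\ell\geq0}\Cc_{\kk,\ell}\,z^{\kk}\zeta^{\ell}\nonumber\\
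\label{eq:G}
&=\frac{z}{\Psi(\zeta)}\,\frac{\partial}{\partial z}\,
\frac{z\Psi(z)-\zeta\Psi(\zeta)}{\zeta-z}.
\end{align}

\emph{(iii) Every finite subfamily of the variables $\T_{\kk}-\avg{\T_{\kk}}$
converges, in distribution and in all mixed moments, to the centered Gaussian
vector with covariances $\beta^{-1}\Cc_{\kk,\ell}$.}
\smallskip

\textit{Derivation - }
Set $\alpha=2/\beta$ and rescale the cumulants as
\begin{equation}
\label{eq:K}
K_n(\kk_1,\dots,\kk_v)=\frac{n^{v-2}}{\alpha^{v-1}}\,
C(\T_{\kk_1},\dots,\T_{\kk_v}).
\end{equation}
We call $\kk_1+\dots+\kk_v$ the \emph{degree} of the list
$(\kk_1,\dots,\kk_v)$. Since $\T_0=n$ is constant, $K_n(0)=1$, and $K_n$
vanishes on every longer list that contains a zero. Sums over $a+b=\kk$ always
run over integers $a,b\geq1$.

We first derive an exact relation between the $K_n$. Fix $\kk\geq1$ and a
possibly empty list $L=(\ell_1,\dots,\ell_p)$ of positive integers. Let $d$ be
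the degree of $(\kk,L)$ and take $n>2\alpha d$. Every product of $\T$'s of
degree at most $2d$ is then integrable, because its negative powers are absorbed
by the factors $\lambda_i^{n/\alpha}$ in \eqref{eq:P}. For
$s_1,\dots,s_p\leq0$ put
\[
F=\exp\sum_{m=1}^{p}s_m\T_{\ell_m}\leq1,\qquad
\avg{X}_s=\frac{\avg{XF}}{\avg{F}}.
\]
As a function of $\lambda_i$, the product $\lambda_i^{1-\kk}F\Pb$ is continuous,
piecewise smooth, and vanishes at $0$ and at $\infty$. Its derivative is
integrable on $(0,\infty)^n$ for every $\beta>0$, since the only factors that
can be singular are $|\lambda_i-\lambda_j|^{\beta-1}$. Therefore
$\sum_i\int\partial_{\lambda_i}(\lambda_i^{1-\kk}F\Pb)\,\mathrm{d}\lambda=0$,
that is,
\begin{multline*}
\Bigl\langle(1-\kk)\T_{\kk}+\frac{n}{\alpha}(\T_{\kk}-\T_{\kk-1})
-\sum_m s_m\ell_m\T_{\kk+\ell_m}\\
+\frac{1}{\alpha}\sum_{i\neq j}
\frac{\lambda_i^{1-\kk}-\lambda_j^{1-\kk}}{\lambda_i-\lambda_j}
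\Bigr\rangle_s=0.
\end{multline*}
The quotient equals $-\sum_{a+b=\kk}\lambda_i^{-a}\lambda_j^{-b}$, so its sum
over $i\neq j$ is $(\kk-1)\T_{\kk}-\sum_{a+b=\kk}\T_a\T_b$. Hence
\begin{align}
n\avg{\T_{\kk}}_s={}&n\avg{\T_{\kk-1}}_s+\sum_{a+b=\kk}\avg{\T_a\T_b}_s
\nonumber\\
&+\alpha\sum_m s_m\ell_m\avg{\T_{\kk+\ell_m}}_s\nonumber\\
&+(\alpha-1)(\kk-1)\avg{\T_{\kk}}_s.
\label{eq:loop}
\end{align}

Apply $\partial_{s_1}\cdots\partial_{s_p}$ at $s=0$. These one-sided derivatives
may be taken under the integrals, because $F\leq1$ and only products of degree
at most $2d$ occur. By the definition of cumulants, the operation sends
$\avg{X}_s$ to $C(X,\T_{\ell_1},\dots,\T_{\ell_p})$, and
$\avg{XY}_s-\avg{X}_s\avg{Y}_s$ to $C(X,Y,\T_{\ell_1},\dots,\T_{\ell_p})$. We
use the Leibniz rule on $\avg{\T_a}_s\avg{\T_b}_s$, divide by
$\alpha^pn^{2-p}$, and obtain
\begin{subequations}
\label{eq:rec}
\begin{align}
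K_n(\kk,L)={}&K_n(\kk-1,L)\nonumber\\
&+\sum_{a+b=\kk}\sum_{I}K_n(a,L_I)K_n(b,L_{I^c})
\label{eq:low}\\
&+\sum_{m=1}^{p}\ell_m\,K_n(\kk+\ell_m,L_{\{m\}^c})
\label{eq:short}\\
&+\frac{(\alpha-1)(\kk-1)}{n}K_n(\kk,L)\nonumber\\
&+\frac{\alpha}{n^2}\sum_{a+b=\kk}K_n(a,b,L).
\label{eq:small}
\end{align}
\end{subequations}
Here $I$ runs over all subsets of $\{1,\dots,p\}$, $I^c$ is its complement, and
$L_I=(\ell_m)_{m\in I}$.

The decisive feature of \eqref{eq:rec} is that no list in it has degree above
$d$. Collect in a vector $x_n$ the values of $K_n$ on the finitely many ordered
lists of positive integers of degree $d$. Each such list gives one equation
\eqref{eq:rec}, with $\kk$ its first entry. Together these equations read
\begin{equation}
\label{eq:system}
(1-A-B_n)\,x_n=y_n.
\end{equation}
The vector $y_n$ comes from the two terms in \eqref{eq:low}, and is a fixed
polynomial in values of $K_n$ of degree less than $d$. The matrix $A$ comes from
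\eqref{eq:short} and does not depend on $n$. It links each list only to lists
with one entry fewer, so $A^d=0$. The matrix $B_n$ comes from the two terms in
\eqref{eq:small}, and is a polynomial in $1/n$ without constant term.

Thus $\det(1-A-B_n)$ is a polynomial in $1/n$ with constant term $\det(1-A)=1$.
We apply Cramer's rule and induction on $d$, starting from the constant values
in degree zero. It follows that each $K_n(\kk_1,\dots,\kk_v)$ agrees, for large
$n$, with a rational function of $1/n$ that has no pole at the origin. In
particular it has a finite limit, and
\begin{equation}
\label{eq:limit}
K_n(\kk_1,\dots,\kk_v)=K_{\infty}(\kk_1,\dots,\kk_v)+\Ord(1/n).
\end{equation}
This proves \eqref{eq:order}. It also proves \eqref{eq:avgcov}, with
$r_{\kk}=K_{\infty}(\kk)$ and $\Cc_{\kk,\ell}=2K_{\infty}(\kk,\ell)$.

Part (iii) now follows by the method of moments. A mixed moment of the centered
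variables is a sum, over set partitions, of products of cumulants. Blocks of
size one contribute zero, and blocks of size at least three contribute factors
$\Ord(1/n)$ by \eqref{eq:order}. Only pairings survive in the limit, and they
give Wick's formula with covariances $\beta^{-1}\Cc_{\kk,\ell}$. Since each
moment is bounded for large $n$, the laws are tight and every limit point has
these Gaussian moments. A Gaussian law is determined by its moments, so (iii)
holds.

It remains to identify $r_{\kk}$ and $\Cc_{\kk,\ell}$. We have $r_0=1$ and
$\Cc_{\kk,0}=\Cc_{0,\ell}=0$. Letting $n\to\infty$ in \eqref{eq:rec} for the
lists $(\kk)$ and $(\ell,\kk)$, with $\kk,\ell\geq1$, gives
\begin{align}
\label{eq:rrec}
r_{\kk}&=r_{\kk-1}+\sum_{a+b=\kk}r_ar_b,\\
\label{eq:Crec}
\Cc_{\kk,\ell}&=\Cc_{\kk,\ell-1}+2\sum_{a+b=\ell}r_a\,\Cc_{\kk,b}
+2\kk\,r_{\kk+\ell}.
\end{align}
Positivity follows by induction. In terms of formal power series,
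\eqref{eq:rrec} says that $R-1=zR+(R-1)^2$. The root of this quadratic with
$R(0)=1$ is \eqref{eq:R}. Next we multiply \eqref{eq:Crec} by
$z^{\kk}\zeta^{\ell}$ and sum, using
\[
\sum_{\kk\geq0,\ \ell\geq1}r_{\kk+\ell}\,z^{\kk}\zeta^{\ell}
=\zeta\,\frac{R(\zeta)-R(z)}{\zeta-z}.
\]
The result is
\[
\bigl[3-\zeta-2R(\zeta)\bigr]G(z,\zeta)
=2z\zeta\,\frac{\partial}{\partial z}\frac{R(\zeta)-R(z)}{\zeta-z}.
\]
By \eqref{eq:R}, the bracket on the left is $2\zeta\Psi(\zeta)$, and the
quotient on the right differs from the one in \eqref{eq:G} by the constant
$-1/2$. This gives \eqref{eq:G} and completes the proof.\hfill$\square$

\textit{Exact checks - }
The recursions \eqref{eq:rrec} and \eqref{eq:Crec} give
$r_{\kk}=1,1,2,6,22,90,394,\dots$ and
\[
(\Cc_{\kk,\ell})_{1\leq\kk,\ell\leq3}=
\begin{pmatrix}4&24&132\\24&160&936\\132&936&5700\end{pmatrix},
\]
as in the table of~\cite{Cunden}. The terms of \eqref{eq:rec} that vanish in the
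limit can be tested too. Put $u=(\alpha-1)/n$ and $w=\alpha/n^2$, and let
$n>6\alpha$. In degree one, $K_n(1)=1$. In degree two, $K_n(1,1)=K_n(2)$ and
$(1-u-w)K_n(2)=2$. In degree three, $K_n(1,1,1)=2K_n(1,2)=4K_n(3)$ and
$(1-2u-4w)K_n(3)=3K_n(2)$. Hence
\begin{align*}
K_n(2)&=\frac{2n^2}{(n-\alpha)(n+1)},\\
K_n(3)&=\frac{6n^4}{(n-\alpha)(n-2\alpha)(n+1)(n+2)}.
\end{align*}
These values reproduce Eqs.~(36) and (40)--(42) of~\cite{Novaes}, which were
obtained there from Jack polynomials.

\textit{Conclusions - }
For the ensemble \eqref{eq:P} with fixed $\beta>0$, the joint Gaussian law of
the Wigner-Smith moments, together with its averages and covariances, follows
from the finite system \eqref{eq:system}. The argument concerns fluctuations and
makes no statement about large deviation tails. It relies on the logarithmic
derivative of the Laguerre weight being a combination of $1$ and $1/\lambda$,
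which keeps the degree from increasing in \eqref{eq:rec}.

The same system controls the finite-$n$ corrections. For large $n$,
\[
x_n=\sum_{k\geq0}\bigl[(1-A)^{-1}B_n\bigr]^k(1-A)^{-1}y_n,
\]
with $(1-A)^{-1}=1+A+\dots+A^{d-1}$. Every coefficient on the right of
\eqref{eq:rec} is a nonnegative integer multiple of $1$, $u$ or $w$. By
induction on the degree, each $K_n$ is therefore a power series in $u$ and $w$
with nonnegative integer coefficients, convergent for large $n$. The coefficient
of each power of $1/n$ is then a polynomial in $\alpha-1$ with nonnegative
integer coefficients. This property was proved for $\beta=2$ in~\cite{CDO} and
conjectured for general $\beta$ in~\cite{Novaes}; for expansions of this kind in
terms of maps, see~\cite{Ruzza}.

\begin{thebibliography}{99}

\bibitem{WignerSmith} E.~P.~Wigner, Phys. Rev. \textbf{98}, 145 (1955);
F.~T.~Smith, Phys. Rev. \textbf{118}, 349 (1960).

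\bibitem{Reviews} C.~Texier, Physica E \textbf{82}, 16 (2016);
Y.~V.~Fyodorov and D.~V.~Savin, arXiv:2606.10957.

\bibitem{BFB} P.~W.~Brouwer, K.~M.~Frahm, and C.~W.~J.~Beenakker,
Phys. Rev. Lett. \textbf{78}, 4737 (1997).

\bibitem{BK} G.~Berkolaiko and J.~Kuipers, J. Phys. A \textbf{43}, 035101
(2010).

\bibitem{MS} F.~Mezzadri and N.~J.~Simm, Commun. Math. Phys. \textbf{324}, 465
(2013).

\bibitem{GT} A.~Grabsch and C.~Texier, EPL \textbf{109}, 50004 (2015).

\bibitem{Cunden} F.~D.~Cunden, Phys. Rev. E \textbf{91}, 060102(R) (2015),
arXiv:1412.2172.

\bibitem{CMSV} F.~D.~Cunden, F.~Mezzadri, N.~Simm, and P.~Vivo,
J. Phys. A \textbf{49}, 18LT01 (2016), arXiv:1601.06690.

\bibitem{BG} G.~Borot and A.~Guionnet, Commun. Math. Phys. \textbf{317}, 447
(2013).

\bibitem{CDO} F.~D.~Cunden, A.~Dahlqvist, and N.~O'Connell,
Ann. Inst. Henri Poincar\'e D \textbf{8}, 243 (2021), arXiv:1809.10033.

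\bibitem{Novaes} M.~Novaes, \emph{Time delay statistics for finite number of
channels in all symmetry classes}, arXiv:2204.01477.

\bibitem{Ruzza} G.~Ruzza, SIGMA \textbf{19}, 100 (2023), arXiv:2306.16323.

\bibitem{Johansson} K.~Johansson, Duke Math. J. \textbf{91}, 151 (1998).

\bibitem{FRW} P.~J.~Forrester, A.~A.~Rahman, and N.~S.~Witte, \emph{Large $N$
expansions for the Laguerre and Jacobi $\beta$ ensembles from the loop
equations}, arXiv:1707.04842.

\bibitem{CPZ} L.~Cassia, V.~Posch, and M.~Zabzine, \emph{$\beta$-ensembles and
higher genera Catalan numbers}, arXiv:2310.05626.

\bibitem{Wishart} L.~R.~Haff, J. Multivariate Anal. \textbf{9}, 531 (1979);
J.~Pielaszkiewicz and T.~Holgersson, \emph{Mixtures of traces of Wishart and
inverse Wishart matrices}, Commun. Stat. Theory Methods \textbf{50} (2021).

\bibitem{BCD} V.~Bonzom, G.~Chapuy, and M.~Do{\l}\c{e}ga, \emph{$b$-monotone
Hurwitz numbers: Virasoro constraints, BKP hierarchy, and $O(N)$-BGW integral},
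arXiv:2109.01499.

\bibitem{Weingarten} D.~Weingarten, J. Math. Phys. \textbf{19}, 999 (1978); see
also B.~Collins and S.~Matsumoto, \emph{Weingarten calculus via orthogonality
relations: new applications}, arXiv:1701.04493.

\end{thebibliography}

\end{document}
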